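# The Price of Stronger Representation in a Clustered Public Sphere

Claude

*Autonomous unpublished manuscript*

**Abstract.** A platform that highlights $k$ comments can require them to represent its users. Revel et al. (2025) showed that justified representation (JR) costs little when users form a few homogeneous groups, modelled by a Mallows mixture. We ask whether clustering is equally helpful for three stronger axioms: EJR, EJR+ and the core. In the worst case, each costs a factor $\Theta(\sqrt k)$ in engagement. We show that clustering separates them. Over large populations drawn from Mallows mixtures with $2\le\gamma\le k$ components, their prices are $\Theta(\sqrt\gamma)$, $\Theta(\sqrt\gamma+(k/\log k)^{1/4})$ and $\Theta(\sqrt\gamma+(k/\log k)^{1/3})$, respectively. The separation needs groups that differ in homogeneity: when all components have the same dispersion, all three prices are $\Theta(\sqrt\gamma)$.

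## 1 Introduction

A comment section supports deliberation only if its participants can find their views in it. Revel et al. (2025) propose to secure this by choosing the $k$ highlighted comments to maximize a score, subject to *justified representation* (JR). They show that the constraint is cheap when users fall into a few homogeneous opinion groups. JR is a weak guarantee, however, since it can be met by giving a single comment to half of the users. Extended justified representation (EJR), its strengthening EJR+, and the core all require a group's representation to grow with its size.

Does it matter which of these a platform adopts? Existing evidence suggests that it does not. In the worst case, all three reduce engagement by a factor of order $\sqrt k$. Under impartial culture, all three are free (Xia, 2025). In the experiments of Revel et al., 47 of the 48 JR feeds already satisfied EJR+. They leave the analysis of stronger axioms to future work.

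In this paper, we ask whether clustering lowers the prices of these axioms by the same amount, and find that it does not. Our contributions are as follows.

1. **A tight separation.** We determine the engagement price of each axiom under Mallows mixtures, up to absolute constants (Table 1). With two groups, EJR has constant price, while the prices of EJR+ and the core grow like different powers of $k$.
2. **Its cause.** The gap disappears when the groups are equally dispersed, however large that dispersion is (§5.1). It appears when a unanimous minority faces a diffuse majority (§5.2).
3. **A method.** We construct a Lindahl-type equilibrium among the groups. A diffuse group can be satisfied without spending its whole budget, and the fraction it saves depends on the axiom.

| Axiom | Any population | $\gamma$ groups, common dispersion | $\gamma$ groups, any dispersions |
|---|---|---|---|
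| EJR | $\sqrt k$ | $\sqrt\gamma$ | $\sqrt\gamma$ |
| EJR+ | $\sqrt k$ | $\sqrt\gamma$ | $\sqrt\gamma+(k/\log k)^{1/4}$ |
| Core | $\sqrt k$ | $\sqrt\gamma$ | $\sqrt\gamma+(k/\log k)^{1/3}$ |

**Table 1.** Order of the worst-case engagement price for $2\le\gamma\le k$. The last two columns are new.

## 2 Related work

JR, EJR and the core for approval committees are due to Aziz et al. (2017), and EJR+ is due to Brill and Peters (2023). Engagement is the utilitarian welfare of that literature. Lackner and Skowron (2020) and Elkind et al. (2022) showed that JR has price $\Theta(\sqrt k)$, and Brill and Peters (2024) obtained the same order for EJR+. Becker, Greger and Peters (2026b) proved that some committee always satisfies both the core and EJR+. We use their theorem, together with the argument of Brill and Peters that a popular unselected candidate forces an EJR+ committee to have high welfare.

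Probabilistic analyses have concentrated on independent approvals. Under impartial culture, Elkind et al. (2023) determine how many candidates suffice for JR, and Xia (2025) shows that with high probability every committee satisfies EJR+ and the core. Bu, Karakoulakis and Gionis (2027) compare the vanishing probabilities with which ten axioms reject a committee in that model.

The closest work is that of Revel et al. (2025), whose model we adopt. Their bound concerns JR and holds for every score. It approaches $k/(k-\gamma)$ as the dispersions tend to zero. Our bounds concern stronger axioms and cover all dispersions.

Lindahl equilibria are a standard route to the core (Foley, 1970; Fain, Goel and Munagala, 2016). Becker, Greger and Peters (2026a) round them for profiles with at most seven distinct ballots, and Gao, Sun and Vondrák (2025) round them using strongly Rayleigh distributions. In our setting the ballots themselves are strongly Rayleigh, and their randomness pays for the rounding.

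## 3 Problem Setting

### 3.1 Model

The platform selects $k\ge2$ comments from $[m]$. A *population* is the distribution of a random user's approval set $A\subseteq[m]$. We write $X_S=|A\cap S|$. Logarithms are natural, and $u_+=\max(u,0)$.

**Definition 1 (Mallows mixture).** A user belongs to component $g\in[\gamma]$ with probability $\lambda_g$. She draws a ranking $\sigma$ with probability proportional to $\phi_g^{d(\sigma,\sigma_g)}$, where $d$ is the Kendall tau distance, $\sigma_g$ is a reference ranking, and $\phi_g\in[0,1]$ is the dispersion. If $\phi_g=0$, then $\sigma=\sigma_g$. She approves her top $\tau$ comments, where $\tau\in[m]$.

We write $p_{g,c}$ for the probability that a user of component $g$ approves $c$, and $\mu_g(S)=\sum_{c\in S}p_{g,c}$.

### 3.2 Scoring Rules

The *engagement* of $S$ is $f(S)=\mathbb E X_S$. Its *maximin diverse approval* is $\sum_{c\in S}\min_g p_{g,c}$. We write $S^*$ for a $k$-set of maximum engagement.

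### 3.3 Representation Axioms

**Definition 2.** A set $W$ of at most $k$ comments satisfies

- *EJR* if $\Pr[T\subseteq A,\ X_W<|T|]<|T|/k$ for every nonempty $T\subseteq[m]$;
- *EJR+* if $\Pr[c\in A,\ X_W<\ell]<\ell/k$ for every $c\notin W$ and every integer $\ell\ge1$;
- the *core* if $\Pr[X_T>X_W]<|T|/k$ for every nonempty $T\subseteq[m]$.

For the uniform distribution on $n$ ballots, these are the usual definitions. JR is the case $|T|=1$ of EJR. EJR+ and the core each imply EJR. All three axioms are preserved when comments are added to $W$.

### 3.4 The Price of an Axiom

**Definition 3.** The *price* of an axiom on a population is the best score of a $k$-set divided by the best score of a $k$-set satisfying the axiom. We write $P_{\rm EJR}(k,\gamma)$, $P_{\rm EJR+}(k,\gamma)$ and $P_{\rm core}(k,\gamma)$ for the suprema of the engagement prices over all Mallows mixtures with at most $\gamma$ components.

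Our bounds also hold for $n$ users sampled from a fixed mixture, with probability tending to one as $n\to\infty$. Indeed, each axiom is a finite list of strict inequalities, and every set excluded in our lower bounds satisfies one of the reversed inequalities strictly. The law of large numbers therefore applies in both directions.

## 4 The General Price of Stronger Representation

We first explain why we focus on engagement. All proofs are in Appendix A. For diverse approval, even two groups make EJR expensive.

**Proposition 1.** *For every $k\ge 2$, there is a two-component Mallows mixture on which the price of EJR for maximin diverse approval is at least $k/2$.*

For engagement, the following baseline is a direct consequence of the work of Becker, Greger and Peters (2026b) and Brill and Peters (2024).

**Proposition 2.** *In every population, either $S^*$ satisfies both EJR+ and the core, or there is a $k$-set $W_0$ satisfying both whose engagement $F=f(W_0)$ obeys*
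$$F\ge1\qquad\text{and}\qquad f(S^*)\le4\sqrt{kF}.$$
*In particular, each of the three prices is at most $4\sqrt k$.*

## 5 The Price in a Clustered Setting

All constants hidden in the next two theorems are absolute.

### 5.1 Groups with a Common Dispersion

We begin with the case $\phi_1=\dots=\phi_\gamma$, which includes the simulations of Revel et al.

**Theorem 1.** *Let $2\le\gamma\le k$. Over Mallows mixtures with at most $\gamma$ components and a common dispersion, the worst-case engagement price of each of EJR, EJR+ and the core is $\Theta(\sqrt\gamma)$.*

The number of groups thus takes the place of $k$ in the worst-case bound, even when the groups are far from homogeneous.

### 5.2 Groups with Different Dispersions

**Theorem 2.** *For $2\le\gamma\le k$,*
$$
\begin{aligned}
P_{\rm EJR}(k,\gamma)&=\Theta\big(\sqrt\gamma\big),\\
P_{\rm EJR+}(k,\gamma)&=\Theta\big(\sqrt\gamma+(k/\log k)^{1/4}\big),\\
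P_{\rm core}(k,\gamma)&=\Theta\big(\sqrt\gamma+(k/\log k)^{1/3}\big).
\end{aligned}
$$

An informal example explains the exponents. A minority of weight $\varepsilon$ unanimously approves $k$ comments. The majority approves each of many other comments with probability about $\varepsilon^2$. Engagement favors giving every slot to the minority, so an axiom that limits the minority to $O(\varepsilon k)$ slots has price of order $1/\varepsilon$.

Under a proportional split, a majority user approves about $a=\varepsilon^2k$ selected comments. Moving another $\varepsilon k$ slots to the minority costs her about $\varepsilon a$ of them. EJR does not detect this loss, because few majority users agree on many comments. EJR+ compares all users with one threshold $\ell$, so it detects the loss once $\varepsilon a$ exceeds the fluctuations between users, of order $\sqrt{a\log a}$. The core compares each user with herself, so it detects the loss once $\varepsilon a$ exceeds $\log a$. These two conditions give $\varepsilon^4\approx(\log k)/k$ and $\varepsilon^3\approx(\log k)/k$.

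The main work is to show that no mixture is worse. If the baseline set $W_0$ performs badly, then most users belong to diffuse components that approve few comments of any selected set. A diffuse component whose users approve about $a$ selected comments can leave part of its budget unspent. The unspent fraction is of order $1$ for EJR, $\sqrt{(\log a)/a}$ for EJR+, and $(\log a)/a$ for the core. The saved slots go to the most engaging comments.

## 6 Discussion

Axioms with the same worst-case price can have very different prices in a clustered population. With a bounded number of groups, EJR always costs a constant factor. EJR+ and the core can cost much more, because they also protect a large group whose approvals are spread thinly against a small group whose approvals are concentrated.

**Limitations.** Our results concern large populations. The constants are large and unoptimized, so they give no numerical prediction for a feed of eight comments. The upper bounds in Theorem 2 use a fixed point, and we do not claim an efficient algorithm.

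**Future work.** It would be useful to attain these prices in polynomial time from sampled ballots, and to locate other axioms, such as full justified representation, on this scale.

## A Proofs

### A.1 Standard facts

When discussing one component, we drop the index $g$ and label the comments in reference order. Put $w_i=\phi^{i-1}/(1+\phi+\dots+\phi^{m-1})$, and let $e_t$ be the elementary symmetric polynomial of degree $t$, with $e_{-1}=0$.

A ranking with top set $A$ has $\sum_{i\in A}i-\tau(\tau+1)/2$ inversions between $A$ and its complement. Summing over the orders within the two parts shows that, for $\phi>0$,
$$\Pr[A]=\prod_{i\in A}w_i\Big/e_\tau(w).$$
Hence for $i<j$,
$$\Pr[j\in A,\ i\notin A]=\phi^{j-i}\Pr[i\in A,\ j\notin A],\qquad\text{and so}\qquad \phi\,p_i\le p_{i+1}\le p_i.\tag{1}$$

The polynomial $e_\tau(w_1z_1,\dots,w_mz_m)$ is real stable, so $A$ is strongly Rayleigh. This has two consequences (Borcea, Brändén and Liggett, 2009), both trivial when $\phi=0$.

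- Each $X_S$ is distributed as a *Bernoulli sum*, that is, a sum of independent Bernoulli variables.
- *Negative association:* for disjoint $S$ and $S'$, a nondecreasing function of $A\cap S$ and one of $A\cap S'$ have nonpositive covariance.

A Bernoulli sum $X$ of mean $\mu$ satisfies (Jogdeo and Samuels, 1968)
$$\Pr[X\ge\lfloor\mu\rfloor]\ge\tfrac12,\qquad\Pr[X\le\lceil\mu\rceil]\ge\tfrac12.\tag{2}$$
It also satisfies $\Pr[X=0]\le e^{-\mu}$ and the Chernoff bounds $\Pr[X\le\mu-t]\le e^{-t^2/(2\mu)}$ and $\Pr[X\ge\mu+t]\le e^{-t^2/(2(\mu+t))}$.

### A.2 Proof of Proposition 1

Let $m=3\tau$, and let $B$ consist of the last $\tau$ comments. The first component has weight $1-1/(2k)$, the identity ranking, and $\phi=2^{-1/k}$. The second has dispersion zero and approves $B$.

If a user of the first component omits some $i\le k$, then she approves some $j>\tau$. If she approves some $j\in B$, then she omits some $i\le\tau$. By (1), these events have total probability at most $2k\tau\phi^{\tau-k}+\tau^2\phi^\tau$, which tends to zero as $\tau\to\infty$. So for large $\tau$, more than a $(k-1)/k$ fraction of all users approve all of $[k-1]$ and nothing in $B$. An EJR set therefore contains at most one comment of $B$.

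Diverse approval vanishes outside $B$ and equals $p_{1,c}>0$ on $B$. By (1), each of the first $k$ comments of $B$ has at least half the maximum score. The price is therefore at least $k/2$. ∎

### A.3 Proof of Proposition 2

Becker, Greger and Peters (2026b) prove that every finite approval profile has a $k$-set satisfying *core+*, which implies both the core and EJR+. The conclusion extends to all populations. Indeed, the populations in which no $k$-set satisfies both axioms form a finite union of rational polytopes. If this union were nonempty, it would contain a rational point, which is a finite profile.

Let $Q=\{c:\Pr[c\in A]\ge1/k\}$. Comments outside $Q$ can be ignored when checking the axioms. They cannot witness a violation of EJR+, and for the core we have
$$\Pr[X_T>X_W]\le\Pr[X_{T\cap Q}>X_W]+\sum_{c\in T\setminus Q}\Pr[c\in A].$$
If $|Q|\le k$, then $S^*\supseteq Q$ satisfies both axioms. Otherwise, apply the existence theorem to the ballots $A\cap Q$. This gives $W_0\subseteq Q$, and hence $1\le F\le k$.

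For $c\notin W_0$, EJR+ and Markov's inequality give $\Pr[c\in A]\le\ell/k+F/\ell$. Taking $\ell=\lceil\sqrt{kF}\rceil$ yields $f(S^*)\le F+1+2\sqrt{kF}\le4\sqrt{kF}$. ∎

In the upper-bound proofs below, we assume the second alternative of Proposition 2, since otherwise the price is one.

### A.4 Proof of Theorem 1

**Lemma 1.** *If $|S|\le3k$, then the components with $\mu_g(S)>1000F$ have total weight at most $1/4$.*

*Proof.* Let $\ell=\lceil16F\rceil\le17F$. Then $\Pr[X_{W_0}\ge\ell]\le1/16$. Applying EJR+ to each comment of $S\setminus W_0$ gives
$$\mathbb E\big[X_S\mathbf 1\{X_{W_0}<\ell\}\big]\le F+3\ell\le52F.$$
Hence $\Pr[X_S\ge832F]\le1/16+1/16$. By (2), this event has probability at least $1/2$ within any component with $\mu_g(S)>1000F$. ∎

**Upper bound.** Let $b=\lfloor k/\gamma\rfloor\ge k/(2\gamma)$. Since the dispersion is common, the first $b$ reference comments of every component have the same total approval probability $M$ in that component. Applying Lemma 1 to the union of these lists gives $M\le1000F$.

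Call an approval *deep* if the comment is outside the first $b$ of the user's component. Within a component, each deep approval has probability at most $q=2000\gamma F/k$, by (1). For $c\notin W_0$, EJR+ and negative association bound the probability of a deep approval of $c$ by
$$\ell/k+q\Pr[X_{W_0}\ge\ell]\le\ell/k+qF/\ell.$$
For $\ell=\lceil\sqrt\gamma F\rceil$, this is at most $2002\sqrt\gamma F/k$. Therefore $f(S^*)\le F+M+2002\sqrt\gamma F=O(\sqrt\gamma F)$.

**Lower bound.** Take $\tau=k$, all dispersions zero, and disjoint approval lists. Let $h=\lceil k/\sqrt\gamma\rceil\le 2k/\sqrt\gamma$. Write $k-h=\ell_1+\dots+\ell_{\gamma-1}$ with integers $0\le\ell_g\le\lceil k/(\gamma-1)\rceil$. For $g<\gamma$, set $\lambda_g=(\ell_g+\frac1{2\gamma})/k\le4/\gamma$. The remaining weight satisfies $h/(2k)\le\lambda_\gamma\le h/k$.

EJR forces $\ell_g$ comments from list $g$ for each $g<\gamma$. Every comment has engagement at most $4/\sqrt\gamma$, so an EJR set has engagement at most $4k/\gamma+4h/\sqrt\gamma\le12k/\gamma$. List $\gamma$ has engagement at least $k/(2\sqrt\gamma)$. The price of EJR, and hence of the other two axioms, is at least $\sqrt\gamma/24$. ∎

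### A.5 Proof of Theorem 2: upper bounds

Lemmas 2–4 concern a single component. Put
$$\nu(D)=\mathbb E\max(1,X_D)=\mu(D)+\Pr[X_D=0].$$
Part (b) of the next lemma is an instance of the stochastic covering property (Pemantle and Peres, 2014).

**Lemma 2.** *If $c\notin D$, then*

*(a) $\mathbb E\big[\mathbf 1\{c\in A\}/(1+X_D)\big]\le p_c/\nu(D)$;*

*(b) $\Pr[c\in A,\ X_D<\ell]\le p_c\Pr[X_D\le\ell]$ for every integer $\ell$.*

*Proof.* The cases $\phi=0$ and $D=\emptyset$ are immediate. Otherwise, let $U=[m]\setminus(D\cup\{c\})$, and write $e_t(D)$ for $e_t((w_i)_{i\in D})$. For $1\le j\le\tau$, define
$$
\begin{aligned}
\alpha_j&=\tfrac1j\Pr[c\in A,\ X_D=j-1]\ \propto\ \tfrac1j\,e_{j-1}(D)\,e_{\tau-j}(U),\\
\beta_j&=\Pr[X_D=j]\ \propto\ e_j(D)\big(e_{\tau-j}(U)+w_ce_{\tau-j-1}(U)\big).
\end{aligned}
$$
By Newton's inequalities, the sequences $(j!\,e_j(D))_j$ and $(e_t(U))_t$ are log-concave, and they have no internal zeros. Thus for $j<j'$,
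$$j\,e_j(D)e_{j'-1}(D)\ge j'e_{j'}(D)e_{j-1}(D),\qquad e_{\tau-j'}(U)e_{\tau-j-1}(U)\ge e_{\tau-j}(U)e_{\tau-j'-1}(U).$$
Together these give $\alpha_{j'}\beta_j\ge\alpha_j\beta_{j'}$. After normalization, $\alpha$ therefore dominates $\beta$ in the likelihood ratio order, and hence stochastically. Comparing means,
$$\frac{p_c}{\sum_j\alpha_j}=\frac{\sum_jj\alpha_j}{\sum_j\alpha_j}\ge\mathbb E[X_D\mid X_D\ge1]\ge\nu(D),$$
which is (a). The law of $X_D+1$ given $c\in A$ is proportional to $j\alpha_j$. It dominates $\alpha$, and so it dominates the law of $X_D$. This is (b). ∎

Since $\mathbf 1\{X_D<\ell\}\le\ell/(1+X_D)$ and $\mathbf 1\{X_N>X_D\}\le X_N/(1+X_D)$, part (a) implies
$$\Pr[c\in A,\ X_D<\ell]\le\frac{\ell p_c}{\nu(D)},\qquad\Pr[X_N>X_D]\le\frac{\mu(N)}{\nu(D)}\tag{3}$$
whenever $c\notin D$ and $N\cap D=\emptyset$.

Call a component *diffuse* if $\tau w_1\le1/20$.

**Lemma 3.** *(a) In a diffuse component, $p_c\le1/12$ for all $c$. Moreover, if $\mu(S)\le\tau/8$, then all parameters of the Bernoulli sum $X_S$ are at most $1/2$.*

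*(b) In any other component, $\mu([b])\ge b/100$ for all $b\le\tau$.*

*Proof.* (a) Let $v\in\mathbb R^m$ satisfy $|v_i|\le w_i$ and $\sum_iv_i\ge1/2$. Write $e_t=e_t(v)$, and write $e_t^{(i)}$ when coordinate $i$ is omitted. We claim that for $0\le t\le\tau$,
$$e_t>0\qquad\text{and}\qquad|e_t^{(i)}-e_t|\le e_t/4\ \text{ for all }i.$$
This is clear for $t=0$. Assuming it for $t-1$, we get
$$te_t=\sum_iv_ie_{t-1}^{(i)}\ge\big(\tfrac12-\tfrac14\big)e_{t-1}>0,$$
and then
$$|e_t-e_t^{(i)}|=|v_i|\,e_{t-1}^{(i)}\le\tfrac54w_1e_{t-1}\le5tw_1e_t\le e_t/4.$$

Taking $v=w$ gives
$$p_i=\frac{\tau w_ie_{\tau-1}^{(i)}}{\sum_jw_je_{\tau-1}^{(j)}}\in\big[\tfrac35\tau w_i,\ \tfrac53\tau w_i\big].$$
So $p_i\le1/12$, and $\mu(S)\le\tau/8$ implies $\sum_{i\in S}w_i\le1/4$.

For $z\in[-1,0]$, we may now take $v_i=zw_i$ on $S$ and $v_i=w_i$ elsewhere. This shows that $\mathbb Ez^{X_S}=e_\tau(v)/e_\tau(w)>0$. A Bernoulli parameter $q\ge1/2$ would produce the root $1-1/q\in[-1,0]$, so there is none.

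(b) The case $\phi=0$ is clear. Otherwise, generate the ranking from the top, choosing the $j$th remaining comment with probability proportional to $\phi^{j-1}$. Let $h=\lceil\tau/2\rceil$. In each of the first $h$ steps, at least $h$ comments of $[\tau]$ remain. One of them is chosen with probability at least
$$w_1+\dots+w_h\ge1-(1-w_1)^h\ge1-e^{-1/40}>1/50,$$
where we used $w_i/(w_i+\dots+w_m)\ge w_1$. Thus $\mu([\tau])\ge\tau/100$. The claim follows because $p_i$ is nonincreasing. ∎

The next lemma is where the axioms differ. For $t\ge3$, define
$$\psi(t)=t\ \text{ for EJR},\qquad\psi(t)=\sqrt{t\log t}\ \text{ for EJR+},\qquad\psi(t)=\log t\ \text{ for the core}.$$
In each case $1\le\psi(t)\le t$, the function $\psi$ is increasing, and $\psi(t)/t$ is nonincreasing.

**Lemma 4.** *There is an absolute constant $\kappa\in(0,1/100]$ with the following property. Fix an axiom, a set $W$, and numbers $0\le y\le\mu(W)$ and $x>0$. Suppose that either*

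1. *$x\le\max(1,y)$, or*
2. *the component is diffuse, $2y+2\le\tau/8$, and $x\le y+\kappa\psi(y+3)$.*

*Then the inequality for that axiom holds:*
$$
\begin{aligned}
&\text{EJR:}&&\Pr[T\subseteq A,\ X_W<|T|]\le|T|\,p_c/x&&\text{for all }T\text{ and }c\in T\setminus W;\\
&\text{EJR+:}&&\Pr[c\in A,\ X_W<\ell]\le\ell\,p_c/x&&\text{for all }c\notin W\text{ and integers }\ell\ge1;\\
&\text{core:}&&\Pr[X_N>X_D]\le\big(\mu(N)+(y-\mu(D))_+\big)/x&&\text{for all disjoint }N,D.
\end{aligned}
$$

*Proof.* By (3), the first two inequalities hold if $x\le\nu(W)$, and the third holds if $x\le\nu(D)+(y-\mu(D))_+$. Both conditions are met under hypothesis 1.

Now assume hypothesis 2. By deleting comments from $W$, we may assume $y\le\mu(W)\le y+1$. If $\mu(D)>y+1$, we likewise shrink $D$ until $y\le\mu(D)\le y+1$. These deletions can only increase the left sides, and they leave the right sides unchanged. We may also assume $\mu(N)\le2y+2$, since otherwise the core inequality is trivial.

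By Lemma 3(a), the Bernoulli sums $X_W$, $X_D$ and $X_N$ now have parameters at most $1/2$. Any such sum of mean $\mu$ vanishes with probability at least $4^{-\mu}$. The two conditions of the first paragraph therefore hold whenever $x\le y+4^{-y-1}$. This covers any bounded range $y\le y_0$, provided $\kappa$ is small enough in terms of $y_0$.

It remains to treat $y$ above an absolute constant $y_0$ of our choice. The right sides decrease in $x$, so we may take $x=y+\Delta$ with $\Delta=\psi(y+3)/100$.

*EJR.* If $|T|\le y/2$, then Lemma 2(b) and the Chernoff bound give a probability of at most $p_ce^{-y/8}$. Otherwise, negative association gives $\Pr[T\subseteq A]\le p_c12^{1-y/2}$. Both are at most $p_c/x$ for large $y$.

*EJR+.* Write $X=X_W$ and $\mu=\mu(W)$. By Lemma 2(b), it suffices to prove $\Pr[X\le\ell]\le\ell/x$. This is trivial for $\ell\ge x$. For $\ell\le y-y^{2/3}$, the probability is $e^{-\Omega(y^{1/3})}\le1/x$. In the remaining range, $1-\ell/x\le2y^{-1/3}$, so it suffices to show that
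$$\Pr[X\ge x]\ge2y^{-1/3}.\tag{4}$$

Let $\Lambda(\theta)=\log\mathbb Ee^{\theta(X-\mu)}$. A summand with parameter $q\le1/2$ contributes $q(1-q)e^\theta/(1-q+qe^\theta)^2$ to $\Lambda''(\theta)$. This lies in $[q/4,2q]$ for $0\le\theta\le\log2$. On that interval, therefore, $\theta^2\mu/8\le\Lambda(\theta)\le\theta^2\mu$.

Take $\theta=\frac14\sqrt{(\log\mu)/\mu}$ and $Z=e^{\theta(X-\mu)}$. The Paley–Zygmund inequality gives
$$\Pr\big[Z\ge\tfrac12\mathbb EZ\big]\ge\tfrac14e^{-4\theta^2\mu}=\tfrac14\mu^{-1/4}.$$
On this event,
$$X-\mu\ge\frac{\theta\mu}8-\frac{\log2}\theta=\Big(\frac1{32}-o(1)\Big)\sqrt{\mu\log\mu}\ge\Delta.$$
This proves (4) for large $y$.

*Core.* Put $\delta=\min(y,\mu(D))-\mu(N)$. The right side equals $1-(\Delta+\delta)/x$, so we may assume $\delta>-\Delta$.

Suppose first that $\delta\le y^{2/3}$. It then suffices to show $\Pr[X_N\le X_D]\ge2y^{-1/3}$. Let $j=\lfloor\mu(D)\rfloor$, so that $\mu(N)\le j+\Delta+1$. Split the summands of $X_N$ into two groups, with means at most $j$ and at most $\Delta+2$. By (2), the first group sums to at most $j$ with probability at least $1/2$. Independently, the second vanishes with probability at least $4^{-\Delta-2}$. Negative association and (2) now give
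$$\Pr[X_N\le j\le X_D]\ge\Pr[X_N\le j]\,\Pr[X_D\ge j]\ge4^{-\Delta-3}.$$
This exceeds $2y^{-1/3}$ for large $y$, because $\Delta=\log(y+3)/100$.

Suppose instead that $\delta>y^{2/3}$, and let $j=\lfloor(\mu(N)+\mu(D))/2\rfloor$. Then
$$
\begin{aligned}
\Pr[X_N>X_D]&\le\Pr[X_N>j]+\Pr[X_N\ge1,\ X_D<j].
\end{aligned}
$$
A union bound over the summands of $X_N$ bounds the first term by $\mu(N)\Pr[X_N\ge j]$. A union bound over $c\in N$ and Lemma 2(b) bound the second by $\mu(N)\Pr[X_D\le j]$. Both means are at most $y+1$, and each is at distance at least $y^{2/3}/2-1$ from $j$. By the Chernoff bounds, the total is at most $\mu(N)e^{-\Omega(y^{1/3})}\le\mu(N)/x$. ∎

We now return to the mixture. In the following equilibrium, component $g$ pays at most $1/x_g$ per expected approval, and spends a fraction $y_g/x_g$ of its budget before rounding.

**Lemma 5.** *Let $\chi_1,\dots,\chi_\gamma:[0,\tau]\to(0,\infty)$ be continuous. There are a set $W$, numbers $y_g\in[0,\mu_g(W)]$ and $x_g=\chi_g(y_g)$, and prices $\pi_{g,c}\ge0$ such that*

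*(i) $\sum_g\lambda_g\pi_{g,c}\le1/(k+1)$ for all $c$;*

*(ii) $\pi_{g,c}\le p_{g,c}/x_g$, with equality for $c\notin W$;*

*(iii) $\sum_{c\in W}\pi_{g,c}\ge y_g/x_g$ for all $g$;*

*(iv) $|W|\le\gamma+(k+1)\sum_g\lambda_gy_g/x_g$.*

*Proof.* For $y\in[0,\tau]^\gamma$, put $d_c=(k+1)\sum_g\lambda_gp_{g,c}/\chi_g(y_g)$. Call $z\in[0,1]^m$ *admissible* if $z_c=1$ whenever $d_c>1$ and $z_c=0$ whenever $d_c<1$. Map $y$ to the set of vectors
$$\Big(\sum_c\frac{z_c\,p_{g,c}}{\max(1,d_c)}\Big)_{g\in[\gamma]}\in[0,\tau]^\gamma,\qquad z\text{ admissible}.$$
This correspondence has a closed graph and nonempty convex values. By Kakutani's theorem, it has a fixed point $y$.

The admissible $z$ that produce $y$ form a box intersected with $\gamma$ linear equations. Choose a vertex $z$ of this polytope. It has at most $\gamma$ fractional coordinates. Let $W$ be its support, and set $\pi_{g,c}=p_{g,c}/(x_g\max(1,d_c))$.

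Then $\sum_g\lambda_g\pi_{g,c}=\min(1,d_c)/(k+1)$, which gives (i). Since $d_c\le1$ outside $W$, (ii) holds. The fixed-point equation reads $\sum_cz_c\pi_{g,c}=y_g/x_g$. This gives (iii), and with (ii) it gives $y_g\le\mu_g(W)$. Finally, $d_c\ge1$ on $W$, so $\sum_cz_c=(k+1)\sum_g\lambda_gy_g/x_g$, which gives (iv). ∎

**Proof of the upper bounds.** Fix an axiom and a large absolute constant $C$. If $f(S^*)\le C\sqrt\gamma F$, then $W_0$ suffices. Otherwise, the bounds $f(S^*)\le\tau$ and $f(S^*)\le4\sqrt{kF}$ give $F\le\tau/C$ and $F\le16k/(C^2\gamma)$. Put $a=1000F$. For $C$ large enough,
$$a\le\frac\tau{200}\qquad\text{and}\qquad a\le\frac{\kappa k}{400\gamma}.\tag{5}$$

*Step 1: most users are diffuse.* Let $b=\min(\tau,\lfloor k/\gamma\rfloor)\ge200a$. Let $S$ be the union of the first $b$ reference comments of all components, so $|S|\le k$. By Lemma 3(b), every non-diffuse component has $\mu_g(S)>a$. By Lemma 1, these components have total weight at most $1/4$.

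*Step 2: the equilibrium meets the inequalities of the axiom.* Write $\bar y=\min(y,a)$, and apply Lemma 5 with
$$\chi_g(y)=\begin{cases}\max\big(1,\ y,\ \bar y+\kappa\psi(\bar y+3)\big)&\text{if $g$ is diffuse},\\ \max(1,y)&\text{otherwise}.\end{cases}$$
If $x_g>\max(1,y_g)$, then $g$ is diffuse, $x_g\le y_g+\kappa\psi(y_g+3)$, and $y_g<x_g\le2a$. By (5), Lemma 4 therefore applies to every component.

For EJR+, Lemma 4 with (i) and (ii) gives, for $c\notin W$,
$$\Pr[c\in A,\ X_W<\ell]\le\ell\sum_g\lambda_g\pi_{g,c}<\ell/k.$$
For EJR, the same calculation applies with $\ell=|T|$ and any $c\in T\setminus W$. If $T\subseteq W$, the event in question is empty.

For the core, let $N=T\setminus W$ and $D=W\setminus T$. Then $X_T>X_W$ exactly when $X_N>X_D$. By (ii) and (iii),
$$\sum_{c\in T}\pi_{g,c}\ge\frac{\mu_g(N)+(y_g-\mu_g(D))_+}{x_g}.$$
Lemma 4 and (i) now give $\Pr[X_T>X_W]\le|T|/(k+1)$.

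*Step 3: the equilibrium leaves slots free.* Since $y_g\le x_g$, (iv) gives $|W|\le3k$. By Lemma 1, the components with $y_g>a$ have total weight at most $1/4$. Together with Step 1, this shows that the diffuse components with $y_g\le a$ have total weight at least $1/2$. With $t=a+3$, each of them satisfies
$$1-\frac{y_g}{x_g}\ge\frac{\kappa\psi(y_g+3)}{2(y_g+3)}\ge s,\qquad\text{where } s=\frac{\kappa\psi(t)}{2t}.$$
By (5), $ks/4\ge\kappa k/(16a)\ge\gamma+1$. Hence (iv) gives
$$|W|\le k+\gamma+1-ks/2\le k-ks/4.$$

*Step 4: choose the better set.* Extend $W$ to a $k$-set containing the $k-|W|$ most engaging comments. This set satisfies the axiom and has engagement at least $(s/4)f(S^*)$. The set $W_0$ also satisfies the axiom, with $f(S^*)/F\le4\sqrt{k/F}$ and $t\le1003F$. The price is therefore
$$O\Big(\min\Big\{\frac t{\psi(t)},\ \sqrt{\frac kt}\Big\}\Big).$$
For EJR, the first term equals one. In the other two cases, the first term increases with $t$ and the second decreases. Splitting at $t=\sqrt{k\log k}$ gives $O((k/\log k)^{1/4})$ for EJR+. Splitting at $t=k^{1/3}(\log k)^{2/3}$ gives $O((k/\log k)^{1/3})$ for the core. ∎

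### A.6 Proof of Theorem 2: lower bounds

Theorem 1 gives the term $\sqrt\gamma$. For the other terms we use two components. Every price is at least one, so we may assume that $k$ is large. Put
$$\varepsilon=\Big(\frac{\log k}k\Big)^{1/4}\text{ for EJR+},\qquad\varepsilon=\Big(\frac{\log k}k\Big)^{1/3}\text{ for the core},\qquad p=10\varepsilon^2.$$
Let $\tau=k$ and $m=k^3$, and let $B$ consist of the last $k$ comments. The minority has weight $\varepsilon$ and dispersion zero, and approves $B$. The majority has weight $1-\varepsilon$, the identity ranking, and dispersion $\phi=(1-p)^{1/k}$. Below, $p_c$ and $\mu$ refer to the majority.

Comment 1 appears in position $j$ with probability proportional to $\phi^{j-1}$. Hence $p_1=p/(1-\phi^m)$, where $\phi^m\le e^{-k}$. By (1),
$$p_c\le p_1\ \text{ for all }c,\qquad p_c\ge(1-p)^2p\ \text{ for }c\le2k,\qquad\mu(B)\le k\tau/m=1/k.$$

Let $W$ be a $k$-set, and put $b=|W\cap B|$. Then $\mu(W)\le(k-b)p+1$. If $b<4\varepsilon k$, then
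$$f(W)\le pk+1+4\varepsilon^2k\le15\varepsilon^2k,\qquad\text{whereas}\qquad f(B)\ge\varepsilon k.$$
To obtain a price of at least $1/(15\varepsilon)$, it thus suffices to show that $W$ violates the axiom whenever $b\ge4\varepsilon k$.

*EJR+.* Take $c\in[2k]\setminus W$ and $\ell=\lfloor(1-2\varepsilon)pk\rfloor$. For large $k$, we have $\ell-\mu(W)\ge\varepsilon pk$. By the Chernoff bound, a majority user has $X_W\ge\ell$ with probability at most $e^{-\varepsilon^2pk/2}=k^{-5}$. Since $p=o(\varepsilon)$,
$$\Pr[c\in A,\ X_W<\ell]\ge(1-\varepsilon)\big((1-p)^2p-k^{-5}\big)>(1-2\varepsilon)p\ge\ell/k.$$

*Core.* Take $N\subseteq[2k]\setminus W$ of size $\lceil\varepsilon k\rceil$, and let $T=(W\setminus B)\cup N$. Then $|T|\le(1-2\varepsilon)k$. A majority user strictly prefers $T$ whenever $X_N\ge1$ and $X_B=0$. The first condition fails with probability at most $e^{-\mu(N)}\le e^{-\varepsilon pk/2}=k^{-5}$, and the second with probability at most $1/k$. Hence
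$$\Pr[X_T>X_W]\ge(1-\varepsilon)(1-2/k)>1-2\varepsilon\ge|T|/k.\qquad∎$$
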